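\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\rP{\mathbb{P}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cJ{\mathcal{J}}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{Solving the Gaussian Witsenhausen Counterexample in Time Polynomial in $\log(1/\varepsilon)$ for Fixed Rational Parameters with $4\sigma^2(1-2k^2)>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Witsenhausen's counterexample with its original data: a Gaussian initial state of variance $\sigma^2$, standard Gaussian noise, and control weight $k^2$. For each fixed rational pair with $4\sigma^2(1-2k^2)>1$, including the benchmark $k=0.2$, $\sigma=5$, we prove that a globally $\varepsilon$-optimal strategy, and the optimal cost to within $\varepsilon$, can be computed in time polynomial in $\log(1/\varepsilon)$. The algorithm and its exponent depend on $(k,\sigma)$ through finitely many constants, which are shown to exist but are not computed. The proof shows that each distant step of an optimal strategy is stably determined by the preceding one. This leads to finite models in which the number of variables requiring a global search does not grow with the accuracy.
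\end{abstract}

\section{Introduction}

Witsenhausen's counterexample \cite{wit68} is a two-stage linear quadratic Gaussian team in which the second agent does not know what the first agent observed. Its parameters are the standard deviation $\sigma$ of the initial state and the control weight $k^2$. An optimal strategy exists and need not be linear. Lu and Li \cite{LuLi} recently determined when it is linear, and Etesami and Touri \cite{EtTo} showed that otherwise the first controller has no closed form. In the nonlinear case, solving the counterexample therefore means computing its solution to a prescribed accuracy.

Saldi, Y\"uksel and Linder \cite{SYL} proved that finite models obtained by uniform quantization yield $\varepsilon$-optimal strategies for every $\varepsilon>0$. They pointed out that solving such a model typically takes time exponential in its size. Indeed, the discrete Witsenhausen problem is NP-complete \cite{PaTs86} and hard to approximate \cite{Ols}. These hardness results take the distributions as input, so they leave the complexity of the Gaussian problem open. We show that, in an explicit region of parameters, $n$ bits of accuracy cost only polynomially many operations in $n$.

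Earlier computational work includes numerical searches without a guarantee, such as \cite{LeLaHo01}, and strategies within a constant factor of the optimum \cite{GPS}. Three manuscripts of December 2026 give algorithms that reach any prescribed tolerance. We know them only through the account in \cite[Section 1]{EtTo}, which reports no running times. For the benchmark $k=0.2$, $\sigma=5$, Quartz, Shevchenko, De Sterck and Liu \cite{QSDL} certify that the optimal cost lies between $0.1669091$ and $0.1669224$. They also report a computer-assisted refinement which, under its stated hypotheses, leaves a gap below $10^{-25}$. These certificates concern a fixed accuracy. For the Gaussian problem in the nonlinear case, we know of no earlier running-time bound that is polynomial even in $1/\varepsilon$.

Our proof depends on the shape of optimal strategies. Wu and Verd\'u \cite{WuVer11} showed that an optimal first controller is increasing and has an analytic left inverse. Locally optimal staircases were constructed in \cite{AjJa}. The central steps of the benchmark optimum, and the stability of their switching points, are analyzed in \cite{QSDL}. As reported in \cite[Section 1.4]{EtTo}, Zhang and Ganz state that there are infinitely many jumps in certain parameter ranges containing the benchmark. We do not use these statements on jumps. We do use a localized form of the tail perturbation with which Lu and Li rule out linear strategies.

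The jumps are the main obstacle. The number of steps that matter grows with the accuracy, and the cost is nonconvex in their positions. We prove that far from the origin the steps grow geometrically, and that each one is, up to an exponentially small error, the fixed point of a contraction determined by its predecessor. Accuracy $2^{-n}$ involves $O(\log n)$ steps, and errors grow by a bounded factor per step. The tail is therefore polynomially well conditioned, and only a bounded number of directions can be degenerate. We search these by real algebraic geometry. The reduction is of Lyapunov--Schmidt type, and the computations with analytic functions follow standard ideas \cite{Ko,Mul}.

{\bf Contributions.} (i) For each fixed rational pair with $4\sigma^2(1-2k^2)>1$, a $2^{-n}$-optimal strategy and the optimal cost to within $2^{-n}$ can be computed in time polynomial in $n$ (Theorem~\ref{main}). No uniqueness, symmetry or nondegeneracy of the optimum is assumed. (ii) For the same parameters, an $\varepsilon$-optimal uniformly quantized policy of the kind studied in \cite{SYL} can be tabulated in time $\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)$ (Corollary~\ref{quant}).

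The region contains the benchmark, the line $k\sigma=1$ for $k<2/3$, and the model of \cite{SYL}, where $\sigma=1$, for $k^2<3/8$. As $k\to0$ it becomes $\sigma>1/2$, which by \cite{LuLi} is the whole range of $\sigma$ in which nonlinear optima occur. We do not treat the remaining nonlinear parameters. The algorithm contains finitely many constants that we do not compute, so the result concerns complexity and is not a practical numerical method.

Section~\ref{model} states the problem and the results that we quote. Section~\ref{tail} determines the tail of an optimal strategy, and Section~\ref{stab} proves its stability. The finite models are built in Section~\ref{finite} and solved in Section~\ref{alg}. Section~\ref{concl} lists what remains open.

\section{Witsenhausen's Counterexample}\label{model}

Let $X\sim N(0,\sigma^2)$ and $Z\sim N(0,1)$ be independent, with densities $\varphi_\sigma$ and $\varphi$. Agent~1 observes $X$ and moves the state to $f(X)$. Agent~2 observes $Y=f(X)+Z$ and forms the estimate $g(Y)$. The cost is
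\[
J(f,g)=\E\bigl[k^2(f(X)-X)^2+(f(X)-g(Y))^2\bigr],
\]
and $J^*$ is its infimum over all Borel pairs. We call $f$ the encoder and $g$ the decoder. The following is assumed throughout.

\begin{assumption}\label{as}
The numbers $k,\sigma>0$ are fixed and rational, and $4\sigma^2(1-2k^2)>1$.
\end{assumption}

For a decoder $G$ of polynomial growth, define the entire functions
\[
K_G(u)=\int (u-G(y))^2\varphi(y-u)\,dy,\qquad h_G(u)=u+\frac{K_G'(u)}{2k^2}.
\]
Moving the state from $x$ to $u$ costs $k^2(u-x)^2+K_G(u)$, which is stationary in $u$ exactly when $h_G(u)=x$. With $N=u-G(u+Z)$, differentiation gives
\begin{equation}\label{Kder}
K_G=\E N^2,\qquad K_G'=\E[2N+ZN^2],\qquad K_G''=2+\E[4ZN+(Z^2-1)N^2].
\end{equation}

\subsection{Auxiliary Results}

The first result goes back to \cite{wit68,WuVer11}. Proofs of (a)--(c) are given in \cite[Lemma 2.1 and its proof, Proposition 2.3]{EtTo}.

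\begin{theorem}\label{known}
There is an optimal pair $(f,g)$ with the following properties.
\begin{itemize}
\item[(a)] $g(y)=\E[f(X)|Y=y]$, $g'(y)=\mathrm{Var}(f(X)|Y=y)$, and $\E[(f(X)-y)^2|Y=y]\le(|y|+2\sigma)^2$.
\item[(b)] $f$ is strictly increasing and right-continuous, with finitely many jumps in each bounded interval.
\item[(c)] For every $x$, both $f(x)$ and $f(x-)$ minimize $k^2(u-x)^2+K_g(u)$ over $u\in\R$.
\end{itemize}
\end{theorem}

\begin{theorem}[\cite{Ren}]\label{qe}
A prenex first-order sentence over the reals with a fixed number of variables can be decided in time polynomial in its length and in the degrees and coefficient bit lengths of its rational polynomials.
\end{theorem}

\begin{theorem}[{\cite[Chapters 8 and 15]{Tre}}]\label{cheb}
Interpolation of degree $m$ at Chebyshev nodes has norm $O(\log m)$ in the supremum norm. If $\psi$ is holomorphic on $\{t\in\mathbb C^d:\max_i|t_i|<10\}$ and $|\psi|\le M$ there, its tensor Chebyshev interpolant of degree $m$ has error $O_d(M2^{-m})$ on $[-1,1]^d$.
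\end{theorem}

We fix one pair $(f,g)$ as in Theorem~\ref{known}. Write $K=K_g$ and $h=h_g$, let $p$ be the density of $Y$, and let $V(x)$ be the minimum in (c). Then
\[
g(y)=y+p'(y)/p(y),\qquad |g(y)|\le2|y|+2\sigma,\qquad h(f(x))=h(f(x-))=x,
\]
and $\sqrt V$ is $k$-Lipschitz. Comparison with $u=0$ gives $|f(x)-x|\le|x|+C$. Here and below, $c,C>0$ are constants that may change between occurrences and depend only on $k$, $\sigma$ and the fixed pair. Time means the number of bit operations.

\section{The Tail of an Optimal Strategy}\label{tail}

Put
\[
\kappa=\sqrt{1+k^2},\qquad \theta=k^2/\kappa^2,\qquad \alpha=\kappa/(1+\kappa).
\]
We have $\alpha\theta=1-1/\kappa\le k^2/2$ and $\alpha^{-2}\ge4-2k^2$. Thus $(1-2\alpha\theta)\alpha^{-2}\ge4(1-2k^2)$, and Assumption~\ref{as} gives
\begin{equation}\label{par}
\sigma^2-\alpha^2>2\alpha\theta\sigma^2.
\end{equation}
We study the right tail. The same results hold for the left tail, because $(-f(-\cdot),-g(-\cdot))$ is also optimal.

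\subsection{Scaling Limits}

Every sequence $R\to\infty$ has a subsequence along which:
\begin{itemize}
\item $f(R\,\cdot)/R$ and $g(R\,\cdot)/R$ converge to nondecreasing right-continuous functions $\bar f$ and $\bar g$ at their continuity points;
\item $V(R\,\cdot)/R^2$ converges locally uniformly to a function $\bar V$;
\item the closure of the graph of $f$, divided by $R$, converges in the Kuratowski sense to a closed set $\Gamma\subset\R^2$.
\end{itemize}
We call these objects a \emph{scaling limit}. The set $\Gamma$ contains the points $(\xi,\bar f(\xi\pm))$. Each $(\xi,u)\in\Gamma$ satisfies $\bar f(\xi-)\le u\le\bar f(\xi)$ and $|u-\xi|\le|\xi|$, so $u>0$ forces $\xi>0$. Also $\bar g(0)=0$ and, locally uniformly in $\eta\ge0$,
\[
-2R^{-2}\log p(R\eta)\longrightarrow I(\eta):=2\int_0^\eta\rho(t)\,dt,\qquad\text{where }\rho(t)=t-\bar g(t).
\]

\begin{lemma}\label{limit}
In every scaling limit the following hold for all $\eta>0$.
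\begin{itemize}
\item[(a)] $I(\eta)\le\xi^2/\sigma^2+(\eta-\bar f(\xi\pm))^2$ for every $\xi$.
\item[(b)] There is $\xi$ with $(\xi,\bar g(\eta))\in\Gamma$ and $I(\eta)\ge\xi^2/\sigma^2+\rho(\eta)^2$.
\item[(c)] If $\xi>0$ and $I(\eta)>\xi^2/\sigma^2$, then $\bar V(\xi)\le k^2(\eta-\xi)^2$.
\item[(d)] $\rho(\eta)\ge0$. Moreover, if $(\xi,u)\in\Gamma$ and $\xi\ge0$, then
\[
\bar V(\xi)=k^2(u-\xi)^2+\rho(u)^2=\min_{v\ge0}\bigl[k^2(v-\xi)^2+\rho(v)^2\bigr].
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $\bar f$ is continuous at $\xi$, restrict the integral for $p(R\eta)$ to $x\in[R\xi,R\xi+1]$. Take one-sided limits for the other $\xi$.

(b) Since $\Gamma$ is closed and $I$ is continuous, we may assume that $\bar g$ is continuous at $\eta$. The growth bound on $g$ gives $y\in[R\eta,R\eta+1]$ with $g'(y)=O(R)$. By Chebyshev's inequality, at least half of $p(y)$ comes from the states $x$ with $|f(x)-g(y)|\le C\sqrt R$. Choose such a state $x_R$ whose modulus is within $1$ of the infimum. The Gaussian tail bound gives
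\[
-2\log p(y)\ge(|x_R|-1)_+^2/\sigma^2+R^2\rho(\eta)^2-o(R^2).
\]
Hence $x_R/R$ is bounded, and any of its limit points serves as $\xi$.

(c) We adapt the perturbation of \cite[Section 2.3]{LuLi}. Redefine $f$ to equal $R\eta$ on $[R\xi,R\xi+1]$, and redefine $g$ to equal $R\eta$ where $|y-R\eta|\le\sqrt R$. Each state in this interval now pays $k^2R^2(\eta-\xi)^2+o(R^2)$. The total increase for the other states is at most
\[
\E\bigl[(|Z|+\sqrt R)^2;\ |Y-R\eta|\le\sqrt R\bigr]\le e^{-R^2(I(\eta)-o(1))/2},
\]
as is seen by treating $|Z|\le R^2$ and $|Z|>R^2$ separately. This is $o(\rP(R\xi\le X\le R\xi+1))$, so optimality gives (c).

(d) Suppose that $\bar g(\eta)>\eta$. Take $\xi$ from (b), and let $\xi_0=\inf\{t:\bar f(t)>\eta\}$. Then $0<\xi_0\le\xi$, so $I(\eta)>\xi_0^2/\sigma^2$. By (a), $\eta$ lies strictly between $\bar f(\xi_0-)$ and $\bar f(\xi_0)$. By (c) and the bound $\bar V(\xi_0)\ge k^2(\bar f(\xi_0\pm)-\xi_0)^2$, both of these points are at least as close to $\xi_0$ as $\eta$ is. This is impossible, so $\rho\ge0$.

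At continuity points $v$ of $\bar g$ we have $K(Rv)/R^2\to\rho(v)^2$. Thus $\bar V(\xi)\le k^2(v-\xi)^2+\rho(v)^2$ for these $v$, and for all $v\ge0$ by right-continuity. If $u_R\to u\ge0$, then $\limsup g(Ru_R+Z)/R\le\bar g(u)\le u$. Fatou's lemma gives $\liminf K(Ru_R)/R^2\ge\rho(u)^2$, which is the reverse inequality on $\Gamma$.
\end{proof}

Call $a>0$ a \emph{level} if $\bar g(a)=a$. A level is an action that the second agent recovers correctly on this scale.

\begin{lemma}\label{levels}
In every scaling limit the levels accumulate at $0$.
\end{lemma}

\begin{proof}
Suppose that $(0,\eta_0]$ contains no level, and let $(\xi_0,u_0)\in\Gamma$ with $0<u_0\le\eta_0$. Put $u_{i+1}=\bar g(u_i)$, and take $\xi_{i+1}$ from Lemma~\ref{limit}(b) with $\eta=u_i$. If $u_{i+1}=0$, take $\xi_{i+1}=0$ and stop. The $u_i$ decrease strictly, and a positive limit would be a level. So $(\xi_i,u_i)$ reaches or tends to $(0,0)$, because $\xi_{i+1}^2\le\sigma^2I(u_i)$.

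Write $d_i=u_i-\xi_i$ and $\rho_i=\rho(u_i)$. Lemma~\ref{limit}(c) with $(\xi,\eta)=(\xi_{i+1},u_i)$, and Lemma~\ref{limit}(d) with $v=u_{i+1}$, give
\[
k^2d_{i+1}^2+\rho_{i+1}^2\le k^2(d_{i+1}+\rho_i)^2,\qquad
k^2d_i^2+\rho_i^2\le k^2(d_i-\rho_i)^2+\rho_{i+1}^2.
\]
(The first inequality is trivial if $u_{i+1}=0$.) Adding them and dividing by $\rho_i>0$ yields
\[
(1-2k^2)\rho_i\le2k^2(d_{i+1}-d_i).
\]
Since $\sum_i\rho_i=u_0$, summation gives $u_0\le2k^2\xi_0$.

By this bound, Lemma~\ref{limit}(b) and the Cauchy--Schwarz inequality, $I(\eta)\ge\eta^2/(1+4k^4\sigma^2)$ for $\eta\le\eta_0$. Assumption~\ref{as} allows us to choose $\lambda$ with
\[
\max\bigl\{1,\sqrt{\sigma^{-2}+4k^4}\bigr\}<\lambda<2-2k^2.
\]
For small $\xi>0$, Lemma~\ref{limit}(c) with $\eta=\lambda\xi$ gives $\bar V(\xi)<k^2(1-2k^2)^2\xi^2$. This contradicts $\bar f(\xi)\le2k^2\xi$.
\end{proof}

\begin{proposition}\label{stair}
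There are $r>1$ and $\tau\in(0,1)$, depending only on $(k,\sigma)$, such that with $\Delta=1-1/r$,
\begin{equation}\label{rtau}
\tau=1/r+\alpha\Delta,\qquad \sigma^2\Delta^2=\tau^2(1-r^{-2}),
\end{equation}
and every scaling limit has the following form.
\begin{itemize}
\item[(a)] The levels form a doubly infinite geometric progression of ratio $r$. For each level $a$,
\[
\bar f(\xi)=a+\theta(\xi-a)_+\quad\text{for }\tau a\le\xi<\tau ra.
\]
Over $\xi>0$, the set $\Gamma$ is the closure of the graph of $\bar f$.
\item[(b)] If $\eta>0$, $(\xi,u)\in\Gamma$ and $\xi^2/\sigma^2+(\eta-u)^2\le I(\eta)$, then $(\xi,u)=(\tau a,a)$ for a level $a$ with $a\le\eta\le ra$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $a$ be a level. Then $\bar V(a)=0$, so $\bar f(a\pm)=a$. Let $x\in(0,a]$ be the least number with $(x,a)\in\Gamma$, and call it the threshold of $a$. Then $\bar f=a$ on $[x,a]$. By Lemma~\ref{limit}(a),(b),
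\begin{equation}\label{Ia}
I(\eta)\le x^2/\sigma^2+(\eta-a)^2,\quad\text{with equality at }\eta=a.
\end{equation}

Suppose that $u=\bar g(\eta)>a$, and take $\xi$ from Lemma~\ref{limit}(b). Lemma~\ref{limit}(d) with $v=a$ gives $\xi\ge(u+a)/2$. Together with (\ref{Ia}) this yields
\[
a(u-a)\le\xi^2-x^2\le\sigma^2\bigl[(\eta-a)^2-(\eta-u)^2\bigr]\le2\sigma^2(u-a)(\eta-a).
\]
Thus $a':=\sup\{\eta:\bar g(\eta)=a\}\ge a+a/(2\sigma^2)$. On $[a,a')$ we have $\rho(\eta)=\eta-a$ and equality in (\ref{Ia}). Let $t_0$ be the unique positive root of
\begin{equation}\label{quad}
\sigma^2t^2=(a+\alpha t)^2-x^2.
\end{equation}
We show in three steps that the next level is $a'=a+t_0$.

First, $a'\le a+t_0$. Otherwise choose $t\in(t_0,a'-a)$, and then $s\in(\alpha t,t)$ with $\sigma^2t^2>(a+s)^2-x^2$. Lemma~\ref{limit}(c) gives $\bar V(a+s)\le k^2(t-s)^2<\theta s^2$. In particular $u=\bar f(a+s)$ lies in $[a,a+t]$. But then $\bar V(a+s)=k^2(u-a-s)^2+(u-a)^2\ge\theta s^2$, a contradiction.

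Second, $a'$ is a level. With $Q=a^2-x^2$, equation (\ref{quad}) gives
\[
t_0\le\frac{2\alpha a}{\sigma^2-\alpha^2}+\sqrt{\frac{Q}{\sigma^2-\alpha^2}}.
\]
By (\ref{par}) we have $\sigma^4\theta^2/(\sigma^2-\alpha^2)<\sigma^2\theta^2+\alpha\theta/2$, and so $\sigma^2\theta t_0<a+\sqrt{Q(1+\sigma^2\theta^2)}$. Hence there is $t_1>t_0$ such that, for all $t\le t_1$ and $s>0$,
\begin{equation}\label{invisible}
(a+s)^2+\sigma^2(t-\theta s)^2-x^2-\sigma^2t^2=Q+2s(a-\sigma^2\theta t)+(1+\sigma^2\theta^2)s^2>0.
\end{equation}
By Lemma~\ref{limit}(d), every point of $\Gamma$ with $a<u<a'$ has the form $(a+s,a+\theta s)$. So Lemma~\ref{limit}(b), (\ref{Ia}) and (\ref{invisible}) show that $\bar g(\eta)\notin(a,a')$ for $\eta\le a+t_1$. Therefore $\bar g\ge a'$ to the right of $a'$, and $\bar g(a')=a'$.

Third, a state $\xi\in(a,a')$ now chooses between the action $a+\theta(\xi-a)$, at cost $\theta(\xi-a)^2$, and the action $a'$, at cost $k^2(a'-\xi)^2$. The threshold of $a'$ is thus $x'=a+\alpha(a'-a)$. Applying (\ref{Ia}) to both levels gives $x'^2/\sigma^2=I(a')=x^2/\sigma^2+(a'-a)^2$. Hence $a'-a=t_0$.

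By Lemma~\ref{levels}, the levels form a doubly infinite sequence. To find its ratios, scale so that $a=1$. The next ratio of threshold to level is $(1+\alpha t_0)/(1+t_0)$. From (\ref{quad}) we get $\sigma^2t_0\ge\alpha(2+\alpha t_0)$, and therefore
\[
\Bigl|\frac{dt_0}{dx}\Bigr|=\frac{x}{\sigma^2t_0-\alpha(1+\alpha t_0)}\le\frac1\alpha .
\]
The map from one ratio to the next is thus a contraction of $[0,1]$ with constant at most $(1-\alpha)/\alpha=1/\kappa$. A doubly infinite orbit must be its fixed point $\tau$. This proves (\ref{rtau}) and (a).

For (b), put $P_a(\eta)=\tau^2a^2/\sigma^2+(\eta-a)^2$. The difference $P_a-P_{ra}$ is strictly increasing and vanishes at $ra$. So $P_a\ge I$, with equality exactly on $[a,ra]$. The parabola of a point $(\xi,a)$ with $\xi>\tau a$ lies strictly above $P_a$. By (\ref{invisible}), the parabola of a point $(a+s,a+\theta s)$ on the sloping part lies strictly above $P_a$ for $\eta\le ra$, and hence strictly above $P_{ra}$ for $\eta\ge ra$. Finally, a point with $\xi\le0$ gives a value of at least $\eta^2>I(\eta)$.
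\end{proof}

For the benchmark, (\ref{rtau}) gives $r\approx1.077$.

\subsection{Concentration of the Steps}

Let $\beta=1/r+\theta\alpha\Delta=1-\Delta/\kappa$. If $1$ is a level, then $\bar f$ jumps at $\tau$ from $\beta$ to $1$, and $\Gamma$ has no point with $\beta<u<1$. So $f$ crosses the corresponding range in a single jump. Call a jump of $f$ at $x>0$ large if its height is at least $(1-\beta)x/(2\tau)$. Every sequence of scales has a subsequence to which Proposition~\ref{stair} applies. Hence the large jumps form a sequence $x_j\to\infty$, and with
\[
a_j=f(x_j),\qquad b_j=f(x_j-),\qquad R_j=x_j/\tau,
\]
we have
\begin{equation}\label{geo}
R_{j+1}/R_j\to r,\qquad a_j/R_j\to1,\qquad b_j/R_j\to\beta,\qquad K(a_j)=o(R_j^2).
\end{equation}
Fix $\delta_0>0$ with $1/r<\tau-2\delta_0$ and $\tau+2\delta_0<1$. Define
\[
W_j=\bigl[(1/r+\beta)R_j/2,\ r(1+\beta)R_j/2\bigr].
\]
For large $j$ these intervals overlap, and $W_j$ contains a $cR_j$-neighborhood of $[b_j,b_{j+1}]$. The next lemma shows that, for the decoder, each step is almost a point mass.

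\begin{lemma}\label{narrow}
For all large $j$:
\begin{itemize}
\item[(a)] $f$ is continuously differentiable on $[x_j,x_j+\delta_0R_j]$, with $f'=o(1/R_j)$ uniformly. Also $K(a_j)=o(R_j)$.
\item[(b)] Let $y\in W_j$ and $u\in\{f(x),f(x-)\}$. Unless $u\in[a_i,f(x_i+1))$ for $i=j-1$ or $i=j$,
\begin{equation}\label{dom}
\varphi_\sigma(x)\varphi(y-u)\le e^{-c(R_j+|x|)}p(y).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $R=R_j$ and $\ell=f(x_j+\delta_0R)-a_j$, so that $\ell=o(R)$. Let $w(y)=\rP(X\ge x_j|Y=y)$. The derivative of $\log(w/(1-w))$ is the difference of the conditional means of $f(X)$ on the two events, so it is at least $a_j-b_j\ge cR$. If $y=R+o(R)$, then $\varphi(y-f(x))=e^{-o(R^2)}$ on $[x_j,x_j+1]$. The states beyond $x_j+\delta_0R$ then have relative weight $e^{-cR^2}$, and
\[
a_j\le\E[f(X)|X\ge x_j,Y=y]\le a_j+\ell+o(1).
\]

Fix $M>1$. For large $j$ we have $w(a_j-M-1)\ge1/2$. Otherwise $g\le a_j-cR$ to the left of that point, contradicting $K(a_j)=o(R^2)$. So $1-w\le e^{-cR}$ on $[a_j-M,\infty)$, and the moment bound in Theorem~\ref{known}(a) gives
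\begin{equation}\label{flat}
|g(y)-a_j|\le\ell+1\quad\text{for }a_j-M\le y\le a_j+\ell+2\log R.
\end{equation}
The state $x_j+\delta_0R$ prefers $a_j+\ell$ to $a_j$, and the state $x_j$ prefers $a_j$ to $a_j+\log R$. With (\ref{flat}), these comparisons give
\[
cR\ell\le K(a_j)\le CR\log R+C(\ell+\log R)^2.
\]
Since $\ell=o(R)$, it follows that $\ell=O(\log R)$.

Now let $u\in[a_j,a_j+\ell]$ be any point with $h(u)\in[x_j,x_j+\delta_0R]$. Then $-CR\le K'(u)\le-cR$. By (\ref{Kder}) and (\ref{flat}),
\[
K'(u)\le2\sqrt{K(u)}-MK(u)+\E[(Z+M)_+N^2]\le2\sqrt{K(u)}-MK(u)+O_M(\log^2R).
\]
As $M$ is arbitrary, $K(u)=o(R)$. Consequently $\E[ZN^2]\le-cR$, and the Cauchy--Schwarz inequality gives $\E[Z^2N^2]\ge c^2R^2/K(u)$. By (\ref{Kder}), $h'(u)/R\to\infty$ uniformly over these $u$. For each $x\in[x_j,x_j+\delta_0R]$, every zero of $h-x$ in $[a_j,a_j+\ell]$ is therefore a strict upcrossing, so there is only one. Thus $f$ has no jump there, and $f'=1/h'(f)=o(1/R)$.

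(b) On $[x_i,x_i+\delta_0R_i]$, $i=j-1,j$, part (a) shows that the logarithmic derivative of $\varphi_\sigma(x)\varphi(y-f(x))$ is at most $-cR$. This proves (\ref{dom}) on those parts of the graph. For the remaining points with $|x|\le CR$, Proposition~\ref{stair}(b) and compactness give the stronger factor $e^{-cR^2}$. For $|x|>CR$ with $C$ large, use $p(y)\ge e^{-O(R^2)}$.
\end{proof}

\section{Stability of the Steps}\label{stab}

By (\ref{rtau}), $\sigma^2\Delta^2>\tau^2-r^{-2}=\alpha\Delta(\tau+1/r)$. Hence
\begin{equation}\label{gamma}
\gamma:=\frac{\alpha\tau}{\sigma^2\Delta}<1.
\end{equation}
Fix $\omega>0$ with $\gamma(1+\omega/\alpha)<1$.

\begin{definition}
A \emph{core} is a pair $s=(x,v)\in\R\times C[0,1]$, with norm $\|s\|=|x|+\omega\|v\|_\infty$. Its observation density, and the decoder of two cores $s_-,s$, are
\[
p_s(y)=\int_0^1\varphi_\sigma(x+t)\varphi(y-v(t))\,dt,\qquad
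g_{s_-,s}(y)=y+\frac{d}{dy}\log\bigl(p_{s_-}(y)+p_s(y)\bigr).
\]
The convex set $\cC(R,\delta)$ consists of the cores for which $|x-\tau R|\le\delta R$, $\|v-R\|_\infty\le\delta R$, and $v$ is $(1/R)$-Lipschitz.
\end{definition}

The cores of the optimal strategy are $s_j=(x_j,v_j)$, where $v_j(t)=f(x_j+t)$. For every $\delta>0$ they lie in $\cC(R_j,\delta)$ when $j$ is large. Integrating (\ref{dom}) gives
\begin{equation}\label{two}
g=g_{s_{j-1},s_j}+O(e^{-cR_j})\quad\text{on }W_j.
\end{equation}

\subsection{The Response to Two Cores}

Let $s_-=(x_-,v_-)\in\cC(R/r,\delta)$ and $s=(x,v)\in\cC(R,\delta)$. Through Proposition~\ref{contr}, $o(\cdot)$ refers to the limit $(\delta,1/R)\to0$, uniformly over these pairs. Put
\[
G=g_{s_-,s},\qquad A=v(0),\qquad A_-=v_-(0),\qquad D=A-A_-=(\Delta+o(1))R.
\]
Let $\lambda_+=\log p_s$, $\lambda_-=\log p_{s_-}$, $g_\pm=y+\lambda_\pm'$ and $w=p_s/(p_{s_-}+p_s)$. Then
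\[
G=g_+-(1-w)(g_+-g_-),\qquad w'=w(1-w)(g_+-g_-).
\]
The functions $g_\pm$ are posterior means of variables with range $O(1/R)$. So $g_+=A+O(1/R)$, $g_-=A_-+O(1/R)$, and $g_\pm'=O(R^{-2})$. By (\ref{rtau}), $\lambda_+(R)-\lambda_-(R)=o(R^2)$. Hence $w=1/2$ at a unique point $y_0=R+o(R)$, and
\begin{equation}\label{logistic}
|w(y)-1_{\{y>y_0\}}|\le e^{-cR|y-y_0|}.
\end{equation}

\begin{lemma}\label{risk}
Let $|u|\le2rR$ and $\zeta=u-y_0$. If $\zeta\ge\sqrt{\log R}$, then $K_G(u)=(u-A)^2+o(R^2)$ and
\begin{align*}
K_G'(u)&=2(u-A)-(1+o(1))D^2\varphi(\zeta)+o(1),\\
K_G''(u)&=2+(1+o(1))\zeta D^2\varphi(\zeta)+o(1).
\end{align*}
If $\zeta\le-\log R$, the same formulas hold with $A_-$ in place of $A$ and without the terms in $\varphi(\zeta)$.
\end{lemma}

\begin{proof}
In (\ref{Kder}) write $N=m+N_0+O(|Z|/R^2)$, where $m=u-g_+(u)$ and $N_0=[(1-w)(g_+-g_-)](u+Z)$. The last term contributes $O(1/R)$. If $\sqrt{\log R}\le\zeta\le\log R$, then (\ref{logistic}) and Mills' ratio give
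\[
\E[Z^lN_0^i]=(1+o(1))(-\zeta)^lD^i\varphi(\zeta)/\zeta,\qquad l=0,1,2,\quad i=1,2.
\]
In this range $m=o(D)$, so the terms linear in $N_0$ are negligible compared with those quadratic in $N_0$. If $\zeta>\log R$, all these moments are $O(R^{-10})$. Substitution in (\ref{Kder}) proves the first claim. For the second, expand about $g_-$ instead.
\end{proof}

Thus $h_G'\ge1$ on $[0,y_0-\log R]$ and on $[y_0+\sqrt{\log R},2rR]$. For $|\xi-\tau R|\le\delta_0R$, let $u_-(\xi)$ and $u_+(\xi)$ be the solutions of $h_G(u)=\xi$ in these two intervals. The first is $u_-=A_-+\theta(\xi-A_-)+o(1)$. The second exists and has $\zeta<\log R$, because $h_G\le-cR^{3/2}$ at $\zeta=\sqrt{\log R}$ and $h_G=R+o(R)$ at $\zeta=\log R$. At $u_+$ we therefore have
\begin{equation}\label{balance}
D^2\varphi(\zeta)=2k^2(R-\xi)+o(R),\qquad K_G=o(R^2),\qquad h_G'\ge cR\sqrt{\log R}.
\end{equation}
For the state $\xi$, the cost of $u_+$ minus the cost of $u_-$ equals $k^2(R-\xi)^2-\theta(\xi-R/r)^2+o(R^2)$. Its derivative in $\xi$ is $-2k^2(u_+-u_-)\le-cR$. It thus has a unique zero $\hat x=\tau R+o(R)$. Define the \emph{response}
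\[
U(s_-,s)=(\hat x,\hat v),\qquad \hat v(t)=u_+(\hat x+t).
\]
By (\ref{balance}), $\hat v$ has Lipschitz constant $o(1/R)$. The number $R$ enters this definition only in selecting the branches, so it need only be known approximately.

\subsection{Contraction of the Response}

\begin{proposition}\label{contr}
There are $q<1$ and $\delta>0$ such that, for all large $R$, the derivative of $U$ at any point of $\cC(R/r,\delta)\times\cC(R,\delta)$ in any direction $(\dot s_-,\dot s)$ satisfies
\[
\|\dot U\|\le q\|\dot s\|+C\|\dot s_-\|.
\]
\end{proposition}

\begin{proof}
The implicit function theorem gives
\begin{equation}\label{Udot}
\dot{\hat x}=\frac{\dot K_G(u_+)-\dot K_G(u_-)}{2k^2(u_+-u_-)},\qquad
\dot{\hat v}=\frac{2k^2\dot{\hat x}-\dot K_G'(\hat v)}{2k^2+K_G''(\hat v)},
\end{equation}
where $u_\pm=u_\pm(\hat x)$. Here $\dot K_G=-2\E[N\dot G(u+Z)]$ and $\dot K_G'=-2\E[(1+ZN)\dot G(u+Z)]$, with
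\begin{equation}\label{Gdot}
\dot G=w'(\dot\lambda_+-\dot\lambda_-)+w\dot g_++(1-w)\dot g_-.
\end{equation}
Let $\E_y$ denote the posterior average over $t$ within the core $s$. Then
\[
\dot\lambda_+(y)=\E_y\bigl[-(x+t)\dot x/\sigma^2+(y-v(t))\dot v(t)\bigr].
\]
Its derivative $\dot g_+$ equals $\E_y\dot v$ plus the covariance of $v$ with the bracket. Since $v$ has range at most $1/R$, we get $|\dot g_+(y)|\le C(1+|y|/R)\|\dot s\|$. The same holds for $s_-$.

Write $\cE$ for any term of size $o(1)\|\dot s\|+O(\|\dot s_-\|)$, and put $T=\tau\dot x/(\sigma^2\Delta)$. For $|y-y_0|\le1$ we have $y-v=o(R)$, and so
\[
\dot\lambda_+-\dot\lambda_-=-D(T+\cE).
\]
Let $u=\hat v(t)$. The probability density $w'$ has exponential tails of scale $1/R$ about $y_0$, and $\zeta\le\log R$. In integrals against $w'$ we may therefore replace $\varphi(y-u)$ by $\varphi(\zeta)$ and $y-u$ by $-\zeta$, with relative error $o(1)$. Also $u-G=(1-w)D+o(R)$ and $\int2(1-w)w'\,dy=1$. The last two terms of (\ref{Gdot}) contribute at most $C(1+\sqrt{K_G(u)})(\|\dot s\|+\|\dot s_-\|)=R\cE$. Since $D^2\varphi(\zeta)$ is of order $R$, we obtain
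\[
\dot K_G(u)=D^2\varphi(\zeta)(T+\cE),\qquad \dot K_G'(u)=-\zeta D^2\varphi(\zeta)(T+\cE).
\]
Within distance $cR$ of $u_-$, both $w$ and $w'$ are exponentially small, so $\dot K_G(u_-)=R\cE$.

Insert these estimates in (\ref{Udot}), and use (\ref{balance}), Lemma~\ref{risk} and $(1-\tau)/(1-\beta)=\kappa(1-\alpha)=\alpha$. The result is
\[
\dot{\hat x}=\alpha T+\cE=\gamma\dot x+\cE,\qquad \dot{\hat v}=T+\cE=(\gamma/\alpha)\dot x+\cE.
\]
The claim follows from the choice of $\omega$.
\end{proof}

\begin{lemma}\label{fixed}
For all large $j$, we have $h'\ge1$ on $[a_j,b_{j+1}]$, the encoder has no jump in $(x_j,x_{j+1})$, and
\[
\|U(s_{j-1},s_j)-s_j\|+|u_-(x_j)-b_j|\le e^{-cR_j}.
\]
\end{lemma}

\begin{proof}
Take $R=R_j$ and $G=g_{s_{j-1},s_j}$. By (\ref{two}), $K-K_G$ and its first three derivatives are $O(e^{-cR})$ on $[b_j-1,b_{j+1}+1]$. Now $K_G(a_j)\ge cR^2\,\rP(a_j+Z\le y_0)$, while $K(a_j)=o(R)$. Hence $a_j>y_0+\sqrt{\log R}+1$, and Lemma~\ref{risk} gives $h'\ge1$ on $[a_j,b_{j+1}]$. This excludes jumps, because $h$ takes the same value at both ends of a jump. By Theorem~\ref{known}(c), the quantities $v_j$, $b_j$ and $x_j$ satisfy the equations defining $u_+$, $u_-$ and $\hat x$ up to $O(e^{-cR})$. These equations have slopes bounded away from zero, which proves the last claim.
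\end{proof}

All sufficiently distant jumps are therefore large. From now on $x_j$, $j\in\mathbb Z$, enumerates all jumps of $f$. We call $[a_j,b_{j+1}]$ the $j$th \emph{step} and $(b_j,a_j)$ the $j$th \emph{gap}. Fix $j_0$ so large that the preceding results hold for $j\ge j_0$, and their mirror images for $j\le-j_0$.

\section{Finite Models with a Bounded Number of Free Parameters}\label{finite}

\subsection{The Optimality Equations on a Window}

Let $L$ be a large integer. A \emph{window of scale $L$} is an interval $\Omega\ni0$ whose endpoints are integers of modulus between $L$ and $2rL$, each lying in the middle third of a gap. By (\ref{geo}), such windows exist and contain $O(\log L)$ steps.

Our unknown is $z=(G,\mathbf e)$. Here $G\in L^\infty(\Omega)$ is extended by zero, and $\mathbf e$ lists the endpoints of intervals $I_i$, one for each step in $\Omega$. We use the supremum norm and allow complex values. Let $z^*$ consist of $g|_\Omega$ and the true endpoints. Define
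\[
p_z(y)=\sum_i\int_{I_i}\varphi(y-u)\varphi_\sigma(h_G(u))h_G'(u)\,du,\qquad \Psi(z)(y)=y+\frac{p_z'(y)}{p_z(y)}.
\]
These formulas do not invert $h_G$, so they remain analytic when $h'$ vanishes on a central step. For each gap in $\Omega$ with $|j|>j_0$, whose variable endpoints we denote by $b$ and $a$, form the two numbers
\begin{equation}\label{maxwell}
h_G(a)-h_G(b),\qquad \int_b^a\bigl(h_G(u)-h_G(b)\bigr)\,du.
\end{equation}
They vanish when $a$ and $b$ are stationary actions of equal cost for one state; this is Maxwell's equal-area rule. Let $B(z)$ collect these numbers. The endpoints that do not occur in them are called \emph{free}. They are the endpoints of the gaps with $|j|\le j_0$ and the two outermost endpoints, so their number is fixed.

\begin{lemma}\label{holo}
There is an integer $A_0$ with the following property for every window of large scale $L$. The functions $\Psi(z)(y)$ and $B(z)$ are holomorphic and bounded by $L^C$ for $\|z-z^*\|<L^{-A_0}$ and complex $y$ within $L^{-A_0}$ of $\Omega$. Moreover,
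\[
\|g-\Psi(z^*)\|_{L^\infty(\Omega)}+|B(z^*)|\le e^{-cL}.
\]
\end{lemma}

\begin{proof}
The substitution $x=h(u)$ expresses $p$ as the sum, over all steps, of $\int\varphi(y-u)\varphi_\sigma(h(u))h'(u)\,du$. We claim that, for $y\in\Omega$ and $u$ in a step in $\Omega$,
\begin{equation}\label{P}
\varphi(y-u)\varphi_\sigma(h(u))\le L^Cp(y).
\end{equation}
On a step, the logarithmic derivative of the left side in $u$ is $O(L^3)$. It therefore suffices to show that $\int_{I'}h'\ge L^{-C}$ for each subinterval $I'$ of a step with length $L^{-3}$. On all but finitely many steps, $h'\ge1$. On the others, $h'$ is nonnegative, analytic and not identically zero, so it has finitely many zeros, each of finite order. This proves (\ref{P}).

The steps in $\Omega$ are at distance at least $cL$ from its endpoints. Thus $K_{g1_\Omega}-K=O(e^{-cL^2})$ on a complex unit neighborhood of their convex hull. The posterior probability of the steps to the right of $\Omega$ increases with $y$, and it is $O(e^{-cL})$ at the right endpoint by Proposition~\ref{stair}(b). The same holds on the left. With Theorem~\ref{known}(a),(c) and (\ref{P}), this proves the last assertion and $p_{z^*}/p=1+O(e^{-cL})$ on $\Omega$.

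Now change $z^*$ and a point $y\in\Omega$ by at most $L^{-A_0}$. The functions $h_G$ and $h_G'$ change by at most $L^{C-A_0}$. Integrate along the true steps and along short segments to the new endpoints. By (\ref{P}), $p_z(y)$ and $p_z'(y)$ change by at most $L^{C-A_0}p(y)$, with $C$ independent of $A_0$. For large $A_0$ the denominator in $\Psi$ therefore has modulus at least $p(y)/2$.
\end{proof}

\subsection{Conditioning}

The next result is uniform in the window. It says that a fixed number of linear measurements removes all degeneracy from the optimality equations.

\begin{proposition}\label{cond}
There are finitely many rational intervals, independent of the window, with the following property. Let $\Lambda z\in\mathbb C^d$ list the free endpoints and the integrals of $G$ over these intervals, and put
\[
F(z)=\bigl(G-\Psi(z),\,B(z),\,\Lambda z\bigr).
\]
Then $\|\dot z\|\le L^C\|DF(z^*)\dot z\|$ for every $\dot z$ and every window of large scale $L$.
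\end{proposition}

\begin{proof}
It suffices to treat real $\dot z=(\dot G,\dot{\mathbf e})$. In the formula for the derivative we replace $K_{g1_\Omega}$ and $p_{z^*}$ by $K$ and $p$. By the proof of Lemma~\ref{holo}, this changes the operator by $O(e^{-cL})$, which does not affect the claim. Then
\begin{equation}\label{Kdot}
\dot K(u)=-2\int_\Omega(u-g(y))\dot G(y)\varphi(y-u)\,dy,\qquad \dot\Psi=(\dot p/p)',
\end{equation}
where $\dot p$ is the variation of the integrals over the steps in $\Omega$. Let $\mu_0$ be the sum of $\|\dot G-\dot\Psi\|_{L^\infty(\Omega)}$, $|\dot B|$ and the moduli of the variations of the free endpoints. Put
\[
\nu=\sup_{u\in\R}e^{-\sqrt{|u|}}\bigl(|\dot K(u)|+|\dot K'(u)|+|\dot K''(u)|\bigr),\qquad \mu=\mu_0+\nu.
\]
We write the argument for the right tail; the left tail is its mirror image.

\emph{Step 1: a crude bound.} A step in $\Omega$ with $j\ge j_0$ and variable left endpoint $a$ determines a core through $x=h_G(a)$ and $v=h_G^{-1}(x+\cdot)$. Let $\dot s_j=(\dot x_j,\dot v_j)$ be its variation. Differentiating this definition and (\ref{maxwell}) gives
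\begin{equation}\label{sdot}
\dot v_j=\frac{2k^2\dot x_j-\dot K'(v_j)}{2k^2+K''(v_j)},\qquad
\dot x_j=\frac{\dot K(a_j)-\dot K(b_j)}{2k^2(a_j-b_j)}+O(\mu_0),
\end{equation}
the latter for $j>j_0$. The second formula also gives the variation of $h_G(b)$ at the other end of the gap. Since $h'\ge1$ at both ends, $\dot a_j$, $\dot b_j$ and $\dot s_j$ are all $O(e^{C\sqrt{R_j}}\mu)$. The endpoint $a_{j_0}$ is free, so $\|\dot s_{j_0}\|\le C\mu$. Put $\dot s_j=0$ for steps outside $\Omega$.

\emph{Step 2: only two cores matter.} The integral defining $p_z$ over the range of a core $s$ is exactly $p_s$. Let $j>j_0$ and $y\in W_j\cap\Omega$. Apart from the cores $j-1$ and $j$, the expressions $\dot p(y)$ and $\dot p'(y)$ consist of integrals and endpoint terms. By Step~1, each integrand or term at a point $u$ is bounded by
\[
(1+|y|)\,e^{C\sqrt{1+|u|}}\,\mu\,\varphi(y-u)\varphi_\sigma(h(u)).
\]
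By (\ref{dom}), their total is $O(e^{-cR_j}\mu\,p(y))$. Hence
\begin{equation}\label{loc}
\dot G=\dot g_{s_{j-1},s_j}+O(\mu)\quad\text{on }W_j\cap\Omega,
\end{equation}
where the dot on the right is the derivative in the direction $(\dot s_{j-1},\dot s_j)$. On the fixed central interval not covered by the two tails, $p\ge c$ and so $\dot G=O(\mu)$. By (\ref{Gdot}) and Step~1, $|\dot G(y)|\le e^{C\sqrt{1+|y|}}\mu$ everywhere.

\emph{Step 3: a polynomial bound.} Suppose that the $j$th step lies in $\Omega$ and $j>j_0$. Insert (\ref{loc}) in (\ref{Kdot}) at $u=b_j$ and $u=v_j(t)$. The region outside $W_j\cap\Omega$ is at distance at least $cR_j$ and is negligible. So $\dot K$ and $\dot K'$ differ at these points by $O(R_j\mu)$ from their counterparts for the two-core decoder. The formulas (\ref{sdot}) have the same form as (\ref{Udot}). Their coefficients and evaluation points agree up to $O(e^{-cR_j})$ by Lemma~\ref{fixed} and its proof. Proposition~\ref{contr} now gives
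\[
\|\dot s_j\|\le q\|\dot s_j\|+C\|\dot s_{j-1}\|+CR_j\mu.
\]
Since $q<1$ and $R_j$ grows geometrically, $\|\dot s_j\|\le R_j^C\mu$. Substituting this in (\ref{loc}), and then in (\ref{Kdot}) and Step~1, gives polynomial bounds on $\dot G$ and on the endpoints. Let $\|\dot z\|_m$ be the supremum norm in which a value or an endpoint located at $y$ is divided by $(1+|y|)^m$. We have proved that, for some $m$ and $C$ independent of the window,
\begin{equation}\label{apriori}
\|\dot z\|_m\le C(\mu_0+\nu).
\end{equation}

\emph{Step 4: removing $\nu$.} We use the compactness argument of Peetre's lemma. Enumerate the bounded rational intervals as $E_1,E_2,\ldots$. We claim that there is $l$ such that, for all large windows and all $\dot z$,
\[
\|\dot z\|_m\le l\Bigl(\mu_0+\sum_{i\le l}\Bigl|\int_{E_i}\dot G\Bigr|\Bigr).
\]
Otherwise there is a sequence of windows and variations with $\|\dot z\|_m=1$, $\mu_0\to0$ and $\int_{E_i}\dot G\to0$ for every $i$. Then $\dot G\to0$ weakly on bounded sets. By (\ref{Kdot}), $\dot K$ and its first three derivatives are $O((1+|u|)^{m+1})$ and tend to zero pointwise. It follows that $\nu\to0$, contradicting (\ref{apriori}). Finally, $\|\dot z\|\le CL^m\|\dot z\|_m$.
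\end{proof}

\subsection{Discretization and Reduction}

Divide $\Omega$ into intervals of length $L^{-A_0-1}$, and let $\Pi$ denote Chebyshev interpolation of degree $L$ on each of them. Call $z=(G,\mathbf e)$ \emph{discrete} if $G$ is a polynomial of degree at most $L$ on each interval. A discrete $z$ is described by its node values and endpoints, which are $L^C$ numbers in all. The Euclidean norm of these coordinates agrees with $\|z\|$ up to a factor $L^C$.

Near $z^*$, the values of $F$ at real discrete points can be computed to $n$ bits in time polynomial in $L$ and $n$. Indeed, all exponentials in the formulas have arguments bounded by $L^C$, so Taylor expansion reduces each integral to that of a polynomial of polynomial degree. The only division is by $p_z(y)\ge e^{-CL^2}$.

\begin{proposition}\label{family}
There is an integer $A_1$ with the following property. Given a window of large scale $L$ and a real discrete $z_0$ with $\|z_0-z^*\|\le L^{-A_1}$, one can construct a holomorphic family of discrete points $z(\mathbf t)$, defined for $\mathbf t\in\mathbb C^d$ with $\max_i|t_i|<10$, such that:
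\begin{itemize}
\item[(a)] $\|z(\mathbf t)-z^*\|<L^{-A_0}$ for all $\mathbf t$;
\item[(b)] for $\mathbf t\in[-1,1]^d$, the point $z(\mathbf t)$ is real and can be computed to $n$ bits in time polynomial in $L$ and $n$;
\item[(c)] $\|z(\mathbf t^*)-z^*\|\le e^{-cL}$ for some $\mathbf t^*\in[-1,1]^d$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma~\ref{holo} and Theorem~\ref{cheb}, $\Psi-\Pi\Psi=O(e^{-cL})$ on the complex ball about $z^*$. By Cauchy's estimates, the same holds for its derivative on the ball of half the radius. Also $z^\circ=(\Pi g,\mathbf e^*)$, where $\mathbf e^*$ lists the true endpoints, is within $e^{-cL}$ of $z^*$.

Let $\tilde F$ be the restriction of $F$ to discrete points, with $\Psi$ replaced by $\Pi\Psi$. Its first two derivatives are bounded by $L^C$ on the smaller ball, and $\tilde F(z^\circ)=(0,0,\Lambda z^\circ)+O(e^{-cL})$. By Proposition~\ref{cond}, for large $A_1$ the matrix $D\tilde F(z_0)$ has a left inverse of norm at most $L^C$. Here $C$ does not depend on $A_1$. Using finite differences and the pseudoinverse, compute a rational matrix $P$ with $\|P\|\le L^C$ and $\|\mathrm{Id}-P\,D\tilde F(z_0)\|\le1/4$.

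For large $A_1$, the map
\[
z\longmapsto z-P\bigl(\tilde F(z)-(0,0,\Lambda z_0+L^{1-A_1}\mathbf t)\bigr)
\]
has Lipschitz constant at most $1/2$ on the complex ball $\|z-z_0\|\le L^{-A_1/2}$. It moves the center by at most $L^{C-A_1}$, so it maps this ball into itself. Its fixed point $z(\mathbf t)$ is holomorphic in $\mathbf t$, and iteration proves (a) and (b). For $\mathbf t^*=L^{A_1-1}\Lambda(z^\circ-z_0)\in[-1,1]^d$, the map moves $z^\circ$ by $O(e^{-cL})$. This proves (c).
\end{proof}

\section{Computation of Near Optimal Strategies}\label{alg}

Two tasks remain: to find the starting point $z_0$, and to choose $\mathbf t$. The procedures below run over lists of candidates, of which only one is known to be good. Each candidate is given the polynomial time that a good candidate needs. It is discarded if the computation fails or exceeds this time.

\subsection{Finding a Starting Point}

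\begin{lemma}\label{list}
For all large $L$, one can compute in time polynomial in $L$ a list of pairs $(\Omega,z_0)$, at least one of which satisfies the hypothesis of Proposition~\ref{family} at scale $L$.
\end{lemma}

\begin{proof}
Fix a large integer $A_2$ and then a large integer $L_0$. For the finitely many scales $L_0\le L<L_0^2$, store one good pair, with the indices of its steps, in the algorithm. For $L\ge L_0^2$, first compute the list of scale $\lceil\sqrt L\rceil$. For each of its entries, evaluate the family of Proposition~\ref{family} on a grid of mesh $L^{-A_2}$ in $[-1,1]^d$. By Cauchy's estimates, and since $e^{-c\sqrt L}<L^{-A_2}$, one resulting point is within $CL^{-A_2}$ of the true data on the smaller window. We apply the following extension to every point, and analyze it for this one.

Invert $h_G$ on the last step to obtain its core with error $L^{C-A_2}$. Suppose that $\tilde s_{j-1}=(\tilde x,\tilde v)$ approximates $s_{j-1}$ with error $\epsilon_{j-1}\le1$. By (\ref{geo}), the core with first component $r\tilde x$ and constant second component $r\tilde v(0)$ is within $o(R_j)$ of $s_j$. Starting there, iterate $s\mapsto U(\tilde s_{j-1},s)$. Proposition~\ref{contr}, applied along segments, and Lemma~\ref{fixed} give
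\[
\|U(\tilde s_{j-1},s)-s_j\|\le q\|s-s_j\|+C\epsilon_{j-1}+e^{-c\sqrt L}.
\]
The iterates therefore stay in $\cC(R_j,\delta)$. Each is computed with error $L^{-A_2}$ in polynomial time, by quadrature and bisection, with $v$ piecewise linear on a grid of polynomial size. The Lipschitz constant of a response is $o(1/R_j)$, so this rounding can preserve the bound $1/R_j$. The first core satisfies the corresponding bound by Lemma~\ref{narrow}(a).

After $O(A_2\log L)$ iterations we obtain $\tilde s_j$ with
\[
\epsilon_j\le C(\epsilon_{j-1}+L^{-A_2}).
\]
We also obtain $a_j$ from $v(0)$ and $b_j$ from $u_-$. Continue until the midpoint of a computed gap exceeds $L$, and round it to get the new right endpoint of the window. Do the same on the left.

Only $O(\log L)$ steps are added, so all errors are at most $L^{C-A_2}$, with $C$ independent of $A_2$. By (\ref{two}) and (\ref{Gdot}), the two-core decoders approximate $g$ on the new part of the window with an error of the same form. Apply $\Pi$ to obtain $z_0$. For $A_2$ large, $\|z_0-z^*\|\le L^{-A_1}$.

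Passing from $\lceil\sqrt L\rceil$ to $L$ multiplies the length of the list by $O(L^{dA_2})$. The exponents along the recursion form a geometric series, so the total length and time are polynomial in $L$.
\end{proof}

\subsection{Global Optimization of the Finite Model}

For a real $z=(G,\mathbf e)$ on an interval $\Omega$, define
\[
\cJ(z)=\sum_i\int_{I_i}\bigl[k^2(u-h_G(u))^2+K_G(u)\bigr]\varphi_\sigma(h_G(u))h_G'(u)\,du.
\]
This need not be the cost of a strategy. The following conditions make it an approximate upper bound for such a cost, and they do not refer to the optimal pair.

\begin{definition}\label{consistent}
The point $z$ is \emph{$\epsilon$-consistent} at scale $L$ if:
\begin{itemize}
\item[(i)] $h_G'\ge-\epsilon$ on each $I_i$, and the values of $h_G$ at the facing endpoints of consecutive intervals differ by at most $\epsilon$;
\item[(ii)] $0\in\Omega\subset[-L^2,L^2]$ and $|G|\le L^2$; there are at most $L$ intervals $I_i$, in increasing order in $\Omega$; and $h_G\le-L^{2/3}$ at the first endpoint and $h_G\ge L^{2/3}$ at the last.
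\end{itemize}
\end{definition}

\begin{lemma}\label{sound}
Let $L$ be large, let $\epsilon\ge e^{-L}$, and let $z$ be $\epsilon$-consistent. Let $\tilde K$ be a polynomial within $\epsilon$ of $K_G$ on $\Omega$, and put
\begin{equation}\label{enc}
\hat f(x)=\min\ \operatorname*{arg\,min}_{u\in\Omega}\bigl[k^2(u-x)^2+\tilde K(u)\bigr].
\end{equation}
Then $J(\hat f,G)\le\cJ(z)+L^C\epsilon$.
\end{lemma}

\begin{proof}
Let $V_G(x)=\min_{u\in\Omega}[k^2(u-x)^2+K_G(u)]$. Then $0\le V_G(x)\le k^2x^2+L^4$ and $J(\hat f,G)\le\E V_G(X)+2\epsilon$. The bracket in $\cJ$ exceeds $V_G(h_G(u))$ by a number in $[0,L^C]$. Since $h_G'\ge-\epsilon$, substitution gives
\[
\cJ(z)\ge\sum_i\int_{h_G(\min I_i)}^{h_G(\max I_i)}V_G(x)\varphi_\sigma(x)\,dx-L^C\epsilon,
\]
with oriented integrals. By (i), the sum telescopes up to an error $L^C\epsilon$. By (ii), the resulting integral omits only states with $|x|\ge L^{2/3}$, which contribute less than $e^{-L}$ to $\E V_G(X)$.
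\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Fix rational $k,\sigma>0$ with $4\sigma^2(1-2k^2)>1$. There is a deterministic algorithm, depending on $(k,\sigma)$, which on input $n$ runs in time polynomial in $n$ and returns a rational number $\hat J$ and a strategy $(\hat f,\hat g)$ with
\[
|\hat J-J^*|\le2^{-n},\qquad J(\hat f,\hat g)\le J^*+2^{-n}.
\]
The decoder $\hat g$ is piecewise polynomial with rational coefficients. The encoder $\hat f$ is given by (\ref{enc}) for a rational polynomial $\tilde K$. Both can be evaluated at rational points, to any number of bits, in polynomial time.
\end{theorem}

\begin{proof}
We may assume that $n$ is large. Put $\epsilon=2^{-2n}$ and $L=C_1n$. Choose the integer $C_1\ge2$ so large that the error in Proposition~\ref{family}(c) is at most $\epsilon^2$. Compute the list of Lemma~\ref{list}, and form the family $z(\mathbf t)$ for each entry.

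Consider a good entry. Condition (ii) of Definition~\ref{consistent} holds with room to spare throughout its real family, by Proposition~\ref{family}(a). On the true steps $h'\ge0$, and $h$ agrees at the two ends of each true gap. The substitution $x=h(u)$ turns the true integrals into $\E V(X)=J^*$, except for the states with $|x|\ge cL$. So $z(\mathbf t^*)$ is $(\epsilon/4)$-consistent and $\cJ(z(\mathbf t^*))\le J^*+\epsilon$.

The endpoints and $\cJ(z(\mathbf t))$ are holomorphic in $\mathbf t$. The functions $K_G$, $h_G$ and $h_G'$ are holomorphic in $(\mathbf t,u)$. All of them are bounded by $\exp(L^C)$ for complex $u=O(L)$. By Theorem~\ref{cheb} and Proposition~\ref{family}(b), we can compute in polynomial time rational polynomials that approximate them within $\epsilon^2$ for $\mathbf t\in[-1,1]^d$ and $u\in\Omega$.

With these polynomials, and for a rational number $\vartheta$, the statement
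\[
\text{there is }\mathbf t\in[-1,1]^d\text{ satisfying (i) and }\cJ(z(\mathbf t))\le\vartheta
\]
has $d$ existential variables and one universal variable, namely $u$. Since $d$ is fixed, Theorem~\ref{qe} decides it in polynomial time. Bisect first on $\vartheta$ and then on the coordinates of $\mathbf t$, and round the result. This produces a rational discrete $z$ that is $2\epsilon$-consistent and satisfies $\cJ(z)\le J^*+3\epsilon$.

Run this procedure on every entry. Test each output using polynomial approximations in one variable, so that the output of a good entry is accepted and every accepted output is $4\epsilon$-consistent. Compute $\cJ$ within $\epsilon$ for each accepted output. Let $\hat J$ be the least computed value, $\hat g$ the corresponding decoder, and $\hat f$ the encoder (\ref{enc}). By Lemma~\ref{sound},
\[
J^*\le J(\hat f,\hat g)\le\hat J+L^C\epsilon,\qquad \hat J\le J^*+4\epsilon.
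\]
For large $n$ we have $(L^C+4)\epsilon\le2^{-n}$. Finally, $\hat f(x)$ can be located by bisection and Theorem~\ref{qe}.
\end{proof}

\begin{corollary}\label{quant}
For fixed parameters as in Theorem~\ref{main}, there is a $2^{-n}$-optimal strategy whose observations and actions are uniformly quantized with $2^nn^{O(1)}$ levels, and each entry of its lookup tables can be computed in time polynomial in $n$.
\end{corollary}

\begin{proof}
Take the strategy of Theorem~\ref{main} for $n+1$. Round observations and actions to a grid of mesh $\epsilon'$ in $[-L^2,L^2]$, and use the action $0$ outside this range. The decoder has total variation at most $L^C$, so rounding changes $K_{\hat g}$ by at most $L^C\epsilon'$ on this range. The function $k^2(u-x)^2+K_{\hat g}(u)$ is $L^C$-Lipschitz there, so rounding the state and its minimizing action has a cost of the same form. The other states contribute at most $e^{-L}$. Take $\epsilon'=2^{-n}L^{-C'}$ with $C'$ large.
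\end{proof}

\begin{remark}
The algorithm stores $j_0$, the intervals defining $\Lambda$, several exponents and time bounds, and the finitely many starting points in Lemma~\ref{list}. None of these depends on $n$. This is the usual meaning of a polynomial-time computable real number \cite{Ko}. The compactness arguments give no procedure for finding these constants from $(k,\sigma)$, and we claim no running-time bound that is uniform in the parameters.
\end{remark}

\section{Conclusion}\label{concl}

For fixed rational parameters with $4\sigma^2(1-2k^2)>1$, and in particular for the benchmark, the optimal cost of Witsenhausen's counterexample is a polynomial-time computable real number. An $\varepsilon$-optimal strategy can be found in time polynomial in $\log(1/\varepsilon)$. The infinitely many distant steps are governed by a contraction, so refining the finite model does not add variables to the global search.

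Two questions remain open. The first is to make the stored constants effective. The second is to treat the parameters between our region and the region of linear optimality in \cite{LuLi}, where our proof of Lemma~\ref{levels} no longer applies.

\end{document}
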